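# A sharp logarithmic time horizon for Cole–Hopf finite-difference schemes in mean field games with a chaotic unactuated state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite difference schemes for Cole–Hopf transformed mean field games are studied with mesh size $h$ and horizon $T$, in the limit $T\to\infty$, $Th\to0$. Three state variables receive neither control nor noise. They follow a smooth drift with positive components and start from a smooth ergodic invariant density with Lyapunov exponent $\chi>0$. The running cost is generic among those that depend only on these variables and their distribution. For the upwind fictitious-play scheme of Inoue, Ito, Kashiwabara, Saito and Yoshida, the computed distribution of these variables is proved to converge if $T\le(1-\epsilon)\ln(1/h)/(2\chi)$, and to have an error of order one if $T\ge(1+\epsilon)\ln(1/h)/(2\chi)$. For small noise and a nonresonant drift, the same threshold holds for every monotone first-order stencil of bounded width under a strict CFL condition. Without the transformation, upwinding computes this distribution with error $O(Th)$. A four-dimensional monotone potential game satisfies all the hypotheses.

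## 1. Introduction

A *mean field game (MFG)* couples a backward Hamilton–Jacobi–Bellman equation to a forward Fokker–Planck equation. If the control cost is quadratic and matched to the noise, the *Cole–Hopf transformation* makes both equations linear once the density in the cost is frozen. Guéant [2] based a numerical method on this fact. Inoue, Ito, Kashiwabara, Saito and Yoshida [1] added an advection term, in order to cover states on which the input does not act directly. They combined an explicit upwind scheme with fictitious play [3], proved convergence in one dimension, and expected a similar result in all dimensions.

Lavigne and Pfeiffer [4] later obtained rates for generalized fictitious play. Nakamura and Saito [5] proved error estimates for the fully discrete Cole–Hopf method in any dimension, with nondegenerate diffusion. These results are upper bounds on a fixed horizon $T$. The constants in [1] grow at least exponentially with $T$, and it is natural to ask whether this is only an artifact of the proof.

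We show that, for the multidimensional games admitted in [1], exponential dependence on $T$ cannot be avoided, even when the equilibrium density is stationary and the error is measured in a weak norm. The reason is that the transformation ties control to diffusion. Numerical diffusion in an unactuated direction therefore gives the players an actuator that they do not have in the game. A chaotic drift amplifies its effect to order one in logarithmic time.

Our results concern the distribution of a three-dimensional unactuated state whose drift satisfies Assumption 2.1 and has Lyapunov exponent $\chi>0$. Let $h$ be the mesh size, let $T\to\infty$ with $Th\to0$, and put
$$T_*=\frac{\ln(1/h)}{2\chi}.$$

1. **The critical horizon is $T_*$.** Below $(1-\epsilon)T_*$, the scheme of [1] computes this distribution correctly, uniformly in the iteration number (Theorem 3.1). Above $(1+\epsilon)T_*$, an error of order one persists as the iteration continues. This holds at every positive noise level, for a generic cost depending on the unactuated state and its distribution (Theorem 3.2 and Corollary 3.1).
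2. **Changing the monotone stencil does not help.** At small noise, the threshold is the same for every monotone first-order stencil of bounded width under a strict CFL condition.
3. **The loss is caused by the transformation.** Upwinding the original equations gives an error $O(Th)$ for the same quantity (Proposition 3.1). Thus $h\ll1/T$ suffices before the transformation, whereas $h\le e^{-(2\chi-o(1))T}$ is needed after it.

Several ideas come from earlier work. Linear Bellman equations describe Markov chains controlled at a relative entropy cost [6], and such formulations are known to let an agent bias random transitions [7]. The upwind scheme is analyzed as a chain with fluctuations of size $\sqrt h$ in [8]. Logarithmic time scales for noisy chaotic maps appear in [9].

The closest result is that of Kifer [10], who related zero-noise limits of principal eigenvalues to topological pressure for uniformly hyperbolic dynamics. The difference between Lyapunov exponent and entropy in Theorem 3.2 is the quantity found there. Our counting of trajectories follows Young [11], and Gaussian test functions given by Riccati equations are used near equilibria in [12]. What we add is the sharp threshold in the joint limit of mesh and horizon, without uniform hyperbolicity or any regularity of the stencil coefficients. We know of no earlier lower bound of this kind for MFG schemes.

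Section 2 describes the games. Section 3 states the results, which are proved in Section 4 and the Appendix. Section 5 gives an example, and Section 6 concludes.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mu(\varphi)=\int\varphi\,d\mu$, and we identify densities with measures. Put
$$\|\varphi\|_{BL}=\max\{\|\varphi\|_\infty,\operatorname{Lip}\varphi\},\qquad \mathbf d(\mu,\mu')=\sup_{\|\varphi\|_{BL}\le1}\{\mu(\varphi)-\mu'(\varphi)\}.$$
This distance is at most the $L^1$ distance. Grid functions are taken constant on the cells centered at the grid points, and $[x]$ is the center of the cell containing $x$. The constant $C$ is independent of $h$, $T$ and the iteration number.

## 2. Review of underactuated games and chaotic drifts

Let $n\ge4$, $\lambda>0$ and $x=(y,z)\in\mathbb T^3\times\mathbb T^{n-3}$. A player with input $a$ moves according to
$$dy=F(y)\,dt,\qquad dz=a\,dt+\sqrt\lambda\,dw,$$
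and pays the running cost $\frac12|a|^2+g(x,m)$ and the terminal cost $v_T$. The MFG is
$$
\begin{aligned}
-\partial_tv&=F\cdot\partial_yv+\tfrac\lambda2\Delta_zv-\tfrac12|\partial_zv|^2+g(x,m),& v(\cdot,T)&=v_T,\\
\partial_tm&=-\partial_y\cdot(Fm)+\partial_z\cdot(m\,\partial_zv)+\tfrac\lambda2\Delta_zm,& m(\cdot,0)&=m_0.
\end{aligned}\tag{2.1}
$$
In the notation of [1], $f=(F,0)$, $R=I$, and $B=(0,I)^\top$ has full column rank. The diffusion matrix satisfies $2\nu=\lambda BR^{-1}B^\top$. This condition is printed in [1] without the factor $2$, which is needed for the quadratic terms to cancel.

With $\mathcal L=F\cdot\partial_y+\frac\lambda2\Delta_z$, the functions $\psi=e^{-v/\lambda}$ and $\tilde\psi=m/\psi$ solve
$$-\partial_t\psi=\mathcal L\psi-g\psi/\lambda,\qquad \partial_t\tilde\psi=\mathcal L^*\tilde\psi-g\tilde\psi/\lambda.\tag{2.2}$$
Let $\phi_t$ be the flow of $F$, let $L=\|\partial_yF\|_\infty$, and let $m^y=\int m\,dz$.

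**Assumption 2.1.**

1. $F$ is smooth and $F_1,F_2,F_3>0$.
2. The flow preserves a smooth positive probability density $\rho$, which is ergodic and has largest Lyapunov exponent $\chi>0$.
3. Every forward orbit contains a point at which $F_1,F_2,F_3$ are linearly independent over the rationals.

The nonresonance condition 3 is not needed for the upwind scheme.

**Proposition 2.1.** There is a vector field satisfying Assumption 2.1.

*Proof.* See the Appendix. ∎

**Assumption 2.2.** The function $v_T$ is continuous, and $m_0$ is a $C^1$ probability density with $m_0^y=\rho$. The cost $g(x,m)$ is defined for nonzero integrable $m\ge0$. It is nonnegative, bounded, and Lipschitz in $x$, uniformly in $m$. We fix a Lipschitz function $c$ on $\mathbb T^3$ and constants $\eta,L_g\ge0$ such that
$$|g(x,m)-c(y)|\le\eta+L_g\,\mathbf d(m^y,\rho).\tag{2.3}$$

If $g$ depends only on $(y,m^y)$ and is Lipschitz in $m^y$ for $\mathbf d$, we can take $c=g(\cdot,\rho)$ and $\eta=0$.

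Integrating the second equation of (2.1) in $z$ gives $\partial_tm^y+\partial_y\cdot(Fm^y)=0$. Hence every solution satisfies
$$m^y(\cdot,t)=\rho\qquad(0\le t\le T),\tag{2.4}$$
and so does every best response in exact fictitious play.

We next recall some ergodic theory. The torus $\{y_3=0\}$ is a global section of the flow. Its return time $t_{\rm r}$ is smooth, and its return map $\mathcal R$ preserves a smooth area. Ergodic probability measures $\mu$ of the flow correspond to ergodic probability measures $\mu^\circ$ of $\mathcal R$. The entropy and the exponents of $\mu^\circ$ are those of $\mu$ multiplied by $\mu^\circ(t_{\rm r})$.

Write $H(\mu)$ for the entropy. Since $F\neq0$ and $\ln\det\partial_y\phi_t$ is bounded, the exponents of $\mu$ are $\chi(\mu),0,-\chi(\mu)$, with $0\le\chi(\mu)\le L$. We use three standard facts.

- **(F1)** $H(\mu)\le\chi(\mu)$ and $H(\rho)=\chi$. These are Ruelle's inequality and Pesin's formula [13].
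- **(F2)** If $\chi(\mu)>0$, then $\mu^\circ$-almost every $p$ has stable and unstable manifolds $W^s(p)$ and $W^u(p)$. For $q\in W^s(p)$, one has $\limsup_{i\to\infty}i^{-1}\ln|\mathcal R^iq-\mathcal R^ip|\le-\chi(\mu)\mu^\circ(t_{\rm r})$. The same holds on $W^u(p)$ for $\mathcal R^{-1}$ [13].
- **(F3)** Given ergodic $\mu$ and $\epsilon>0$, there is $r>0$ with the following property. For all large $t$, every Borel set of $\mu$-measure at least $1/4$ contains at least $e^{(H(\mu)-\epsilon)t}$ points, any two of whose trajectories are $4r$ apart at some time in $[0,t]$. This is Katok's entropy formula [14, Theorem 1.1], applied to an ergodic map $\phi_{t_0}$.

Let $\mathcal H$ be the set of ergodic $\mu$ with $\chi(\mu)>0$ for which $\mu^\circ$ is *homoclinically related* to $\rho^\circ$ [15]. This means that $W^u(p)$ meets $W^s(p')$ transversally for all $p$ in a set of positive $\rho^\circ$-measure and all $p'$ in a set of positive $\mu^\circ$-measure, and likewise with the measures exchanged. We call $c$ *nondegenerate* if $\mu(c)\ne\rho(c)$ for some $\mu\in\mathcal H$.

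## 3. Main results

### 3.1. The schemes

Take the uniform grid of size $h$ on $\mathbb T^n$, and put $t_j=j\Delta t$ and $T=N\Delta t$. Let $P$ be a matrix approximating $I+\Delta t\,\mathcal L$. Given an initial guess $M^{(0)}$, with each $M^{(0)}_j$ nonnegative and nonzero, iteration $k$ discretizes (2.2) as
$$
\begin{aligned}
&\bar M^{(k)}=\frac1{k+1}\sum_{l=0}^kM^{(l)},&&w_j(x)=\Big(1+\frac{\Delta t}\lambda\,g(x,\bar M_j^{(k)})\Big)^{-1},\\
&\Psi_{j-1}=w_j\,P\Psi_j,&&\Psi_N=e^{-v_T/\lambda},\\
&\tilde\Psi_{j+1}=w_j\,P^\top\tilde\Psi_j,&&\tilde\Psi_0=m_0/\Psi_0.
\end{aligned}\tag{3.1}
$$
Its outputs are $M_j^{(k+1)}=\Psi_j\tilde\Psi_j$ and $V_j^{(k+1)}=-\lambda\ln\Psi_j$.

Since $F_l>0$, the scheme of [1] is exactly (3.1) with
$$P\varphi(x)=\varphi(x)+\Delta t\sum_{l\le3}F_l(y)\frac{\varphi(x+he_l)-\varphi(x)}h+\frac{\lambda\Delta t}2\sum_{l>3}\frac{\varphi(x+he_l)-2\varphi(x)+\varphi(x-he_l)}{h^2}.\tag{3.2}$$
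We call it the *upwind scheme*, and we impose the CFL condition $\Delta t\,(\sum_lF_l/h+(n-3)\lambda/h^2)\le1$.

More generally, let $P$ be a stochastic matrix. Let $X_j=(Y_j,Z_j)$ be its Markov chain, with law $\mathbb P_x$ when $X_0=x$, and let $\delta=Y_1-Y_0$.

**Assumption 3.1.** The matrix $P$ is stochastic, and there is a constant $C_0$ such that, at every grid point $x=(y,z)$,

1. $|X_1-X_0|\le C_0h$ almost surely, and $\Delta t\le C_0h$;
2. $|\mathbb E_x\delta-F(y)\Delta t|+\mathbb E_x|\delta|^2\le C_0h\Delta t$;
3. $\mathbb P_x(\delta=0)\ge1/C_0$.

Thus the scheme is monotone and has a bounded stencil. Condition 2 is first-order consistency on linear and quadratic functions of $y$, and condition 3 is a strict CFL condition for the advection. The upwind scheme satisfies all three for small $h$.

For comparison, consider upwinding (2.1) itself, in the spirit of [16]. The forward step is $M_{j+1}=P_j^\top M_j$ with $M_0=m_0$. Here $P_j$ is (3.2) plus $\Delta t$ times an upwind difference for $a_j\cdot\partial_z$, and $a_j$ is the computed feedback.

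**Proposition 3.1.** Under Assumptions 2.1 and 2.2, this direct scheme satisfies, for any feedback,
$$\max_j\|M_j^y-\rho\|_{L^1}\le C(1+T)h.$$

*Proof.* On functions of $y$, each $P_j$ acts as the same stochastic matrix $P_y$, given by the first two terms of (3.2). Hence $M_{j+1}^y=P_y^\top M_j^y$. Since $\partial_y\cdot(F\rho)=0$, Taylor's formula gives $|P_y^\top\rho-\rho|\le Ch\Delta t$ on the grid. The initial error is $O(h)$, and $P_y^\top$ does not increase the $\ell^1$ norm. Summing over the time steps proves the claim. ∎

### 3.2. The critical horizon

All limits below are taken along a sequence of discretizations with
$$T\to\infty,\qquad Th\to0,\tag{3.3}$$
the other data being fixed. This is the regime in which the bound of Proposition 3.1 tends to zero. In view of (2.4), we measure the error by
$$\mathcal E(M)=\frac1N\sum_{j=1}^N\mathbf d(M_j^y,\rho).$$
A lower bound for $\mathcal E$ is also a lower bound for the time-averaged $L^1$ error of the full density.

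**Theorem 3.1.** Let Assumptions 2.1, 2.2 and 3.1 hold. If $\limsup T/T_*<1$, then, uniformly in the initial guess,
$$\sup_{k\ge1}\max_j\mathbf d\big((M_j^{(k)})^y,\rho\big)\to0.$$

**Theorem 3.2.** Let Assumptions 2.1, 2.2 and 3.1 hold, and let $T_*/T\to\theta\in[0,1)$. Put
$$\gamma=\sup_{\mu\in\mathcal H}\{\rho(c)-\mu(c)-\lambda\mathcal I(\mu)\}.$$
Here $\mathcal I(\mu)=\chi(\mu)-H(\mu)$ for the upwind scheme. For a general scheme, $\mathcal I(\mu)$ is a constant $C_2$ depending only on $F$ and $C_0$. Then, uniformly in $k\ge0$ and in the initial guess,
$$\|c\|_{BL}\,\mathcal E(M^{(k+1)})+2L_g\,\mathcal E(\bar M^{(k)})\ge(1-\theta)\gamma-2\eta-o(1),\tag{3.4}$$
$$\frac1T\int V_0^{(k+1)}m_0\,dx\le\rho(c)-(1-\theta)\gamma+\eta+L_g\,\mathcal E(\bar M^{(k)})+o(1).\tag{3.5}$$

By (2.3) and (2.4), the true mean cost per unit time is at least $\rho(c)-\eta-o(1)$. So the term $(1-\theta)\gamma$ in (3.5) is a saving that exists only in the scheme. It is positive for generic costs.

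**Proposition 3.2.** Let Assumption 2.1 hold. The nondegenerate functions are open and dense in $C^p(\mathbb T^3)$ for $1\le p\le\infty$. If $c$ is nondegenerate, then $\gamma>0$ for the upwind scheme for every $\lambda>0$. For a general scheme, $\gamma>0$ when $\lambda$ is below a positive number $\lambda_0(F,c,C_0)$.

*Proof.* See the Appendix. ∎

**Corollary 3.1.** Let Assumptions 2.1, 2.2 and 3.1 hold, with $\eta=0$ and $c$ nondegenerate. Suppose that the scheme is the upwind scheme or that $\lambda<\lambda_0$. Put $\mathcal E_\infty=\limsup_{k\to\infty}\mathcal E(M^{(k)})$. For every $\epsilon\in(0,1)$, in the limit (3.3),
$$
\begin{aligned}
\mathcal E_\infty&\to0&&\text{if }T\le(1-\epsilon)T_*,\\
\liminf\mathcal E_\infty&\ge\frac\epsilon{1+\epsilon}\,\frac\gamma{\|c\|_{BL}+2L_g}>0&&\text{if }T\ge(1+\epsilon)T_*.
\end{aligned}
$$

**Remark 3.1.** The proofs of the two theorems treat $\bar M^{(k)}$ as an arbitrary input. The theorems therefore also hold for the averaging rules of [4, 5]. The corollary applies to any fixed point of (3.1), by starting the iteration there, so a better nonlinear solver does not remove the error.

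## 4. Proof of theorems

### 4.1. A representation of the scheme

Fix $k$, and define
$$W=e^{-v_T(X_N)/\lambda}\prod_{i=1}^Nw_i(X_{i-1}).$$
The backward recursion gives $\Psi_0(x)=\mathbb E_xW$. Define probability measures on paths by
$$d\mathbb Q_x=\frac W{\Psi_0(x)}\,d\mathbb P_x,\qquad\mathbb Q=\int\mathbb Q_{[x]}\,m_0(x)\,dx.$$

**Proposition 4.1.** The distance $\mathbf d$ between $(M_j^{(k+1)})^y$ and the law of $Y_j$ under $\mathbb Q$ is at most $C(1+T)h$.

*Proof.* The forward recursion and the Markov property give
$$M_j^{(k+1)}(x')=\sum_xm_0(x)\,\mathbb E^{\mathbb Q_x}\big[R_j\mathbf 1_{\{X_j=x'\}}\big].$$
Here $R_0=1$ and, for $j\ge1$,
$$R_j=\frac{w_0(X_1)}{w_j(X_{j-1})}\prod_{i=1}^{j-1}\frac{w_i(X_{i+1})}{w_i(X_{i-1})}.$$
The function $\ln w_i$ has size and Lipschitz constant $O(\Delta t)$, and $|X_{i+1}-X_{i-1}|\le2C_0h$. Hence $R_j=1+O((1+T)h)$. Replacing $h^nm_0(x)$ by the mass of the cell, and cells by their centers, costs a further $O(h)$. ∎

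### 4.2. Accuracy below the critical horizon

Let $\mu$ be ergodic and $\vartheta\in[0,1]$. Put $\omega_s=\rho$ for $s\le\vartheta$ and $\omega_s=\mu$ for $s>\vartheta$, and define
$$\Lambda(s)=\int_0^s\chi(\omega_{s'})\,ds'.$$
Suppose that a set $\Xi$ of trajectories of $F$ is given for each term of the sequence (3.3). We say that $\Xi$ has *type* $(\vartheta,\mu)$ if, for every continuous $\varphi$,
$$\frac1T\int_0^{sT}\varphi(\xi(t))\,dt\to\int_0^s\omega_{s'}(\varphi)\,ds'$$
uniformly in $\xi\in\Xi$ and $s\in[0,1]$. The word "eventually" refers to the sequence (3.3), uniformly in $\xi$.

**Proposition 4.2.** Let $\Xi$ have type $(\vartheta,\mu)$. Let $\mathcal A$ be a continuous matrix function on $\mathbb T^3$, and let $\beta(\omega)$ be the largest Lyapunov exponent of $\dot u=\mathcal A(\phi_ty)u$ for the measure $\omega$. For each $\epsilon>0$ there is $r_0>0$ such that the following holds eventually. If $\xi\in\Xi$ and $\|\tilde{\mathcal A}(t)-\mathcal A(\xi(t))\|\le r_0$ on $[s_1T,s_2T]\subset[0,T]$, then the propagator $\tilde{\mathcal U}$ of $\dot u=\tilde{\mathcal A}u$ over this interval satisfies
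$$\ln\|\tilde{\mathcal U}\|\le T\Big(\int_{s_1}^{s_2}\beta(\omega_s)\,ds+\epsilon\Big).$$

*Proof.* Let $\mathcal U_b(y)$ be the unperturbed propagator over $[0,b]$, and put $\ell=b^{-1}\ln\|\mathcal U_b\|$. This function is continuous. By the subadditive ergodic theorem, we can fix $b$ such that $\omega(\ell)\le\beta(\omega)+\epsilon/4$ for $\omega=\rho,\mu$.

For small $r_0$, Gronwall's inequality bounds the logarithm of the norm of the perturbed propagator over $[t,t+b]$ by $b(\ell(\xi(t))+\epsilon/4)$. Cut the interval at the points of $t'+b\mathbb Z$, and average the resulting bounds over $t'\in[0,b]$. This gives
$$\ln\|\tilde{\mathcal U}\|\le\int_{s_1T}^{s_2T}\big(\ell(\xi(t))+\epsilon/4\big)\,dt+O(b).$$
The definition of type completes the proof. ∎

**Proposition 4.3.** Let $\Xi$ have type $(\vartheta,\mu)$, let $s_1\in[0,1]$, and put $j_1=\lceil s_1N\rceil$. Suppose that $T=O(\ln(1/h))$ and
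$$\limsup\frac{(\Lambda(1)-\Lambda(s_1))\,T}{\ln(1/h)}<\frac12.$$
Then there is $\sigma>0$ with the following property. For $\xi\in\Xi$, start the chain at step $j_1$ from any state with $|Y_{j_1}-\xi(t_{j_1})|\le\sqrt h\ln(1/h)$. The probability that $\max_{j_1\le j\le N}|Y_j-\xi(t_j)|>h^\sigma$ is then $O(h^p)$ for every $p$, uniformly in $\xi$ and the state.

*Proof.* Divide the remaining steps into $O(T)$ blocks of duration at most one, and lift the chain to $\mathbb R^3$. On a block, the sums of $Y_{j+1}-Y_j-F(Y_j)\Delta t$ equal a martingale plus $O(h)$. By Assumption 3.1, the increments and the predictable quadratic variation of this martingale are $O(h)$.

For a real martingale starting at zero, with increments bounded by $b$ and predictable variation at most $v$, Freedman's inequality [17] bounds the probability of reaching $\pm u$ by $2\exp(-u^2/(2v+2bu))$. Apply it to each coordinate with $u=\sqrt h\ln(1/h)$, and then use Gronwall's inequality. Outside an event of probability $CTe^{-\ln^2(1/h)/C}$, the chain stays on every block within $C\sqrt h\ln(1/h)$ of the exact trajectory through its position at the start of that block.

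Let $\hat Y(t)$ be the concatenation of these exact pieces, and let $D=\hat Y-\xi$. The initial value and the jumps of $D$ are $O(\sqrt h\ln(1/h))$. Between jumps,
$$\dot D=\tilde{\mathcal A}D,\qquad\|\tilde{\mathcal A}-\partial_yF(\xi)\|\le C|D|.$$
As long as $|D|$ stays below a small fixed constant, Proposition 4.2 bounds all propagators within $[s_1T,T]$ by $h^{-1/2+2\sigma}$, for some $\sigma\in(0,1/4)$. Up to that time,
$$|D|\le CT\,h^{2\sigma}\ln(1/h)=o(h^\sigma).$$
Hence the fixed constant is never reached, and the claim follows. ∎

*Proof of Theorem 3.1.* Let $\epsilon>0$. By the theorems of Birkhoff and Egorov, there is a set $G$ with $\rho(G)\ge1-\epsilon$ on which the empirical measures of the flow converge uniformly to $\rho$. The trajectories starting in $G$ have type $(1,\rho)$. Since $\chi T/\ln(1/h)=T/(2T_*)$, Proposition 4.3 applies with $s_1=0$.

Because $g$ and $v_T$ are bounded,
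$$\frac{d\mathbb Q_x}{d\mathbb P_x}\le e^{C(1+T)}\le h^{-C'},$$
whatever $\bar M^{(k)}$ is. Thus, for $y\in G$, the event $\max_j|Y_j-\phi_{t_j}y|>h^\sigma$ has probability $o(1)$ under $\mathbb Q_{[x]}$ as well. When $x$ has law $m_0$, the point $\phi_{t_j}y$ has law $\rho$. Proposition 4.1 therefore bounds the distance in the theorem by $2\epsilon+o(1)$. ∎

### 4.3. The cost of following a trajectory

The numerical diffusion of the scheme is described by the matrix
$$\Gamma(x)=\frac{\operatorname{Cov}_x(\delta)}{h\Delta t},\qquad\operatorname{Tr}\Gamma\le C_0.$$
We first show that it cannot be degenerate along a whole orbit.

**Proposition 4.4.** There are a smooth function $\alpha\ge0$ and a number $b>0$, depending only on $F$ and $C_0$, such that $\int_0^b\alpha(\phi_ty)\,dt>0$ for every $y$, and $\Gamma(x)\ge\alpha(y)I$ for small $h$.

*Proof.* For $e\in\mathbb Z^3$ with $0<|e|\le C_0$, put $r_e=h\,\mathbb P_x(\delta=he)/\Delta t$. These numbers are bounded, and $\sum r_ee=F(y)+O(h)$. For any vector $p$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(p\cdot\delta)\ge\mathbb P_x(\delta=0)\,\mathbb E_x(p\cdot\delta)^2$. Hence
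$$p^\top\Gamma(x)p\ge C_0^{-1}\sum_er_e(p\cdot e)^2.$$

Suppose that the components of $F(y_0)$ are rationally independent. We claim that $\Gamma$ is uniformly positive definite for $y$ near $y_0$ and $h$ small, over all schemes with constant $C_0$. Otherwise, a limit along a subsequence gives numbers $r_e\ge0$ and a unit vector $p$ with $F(y_0)=\sum r_ee$ and $p\cdot e=0$ whenever $r_e>0$. Then $F(y_0)$ lies in a proper subspace spanned by integer vectors, which is a contradiction.

By condition 3 of Assumption 2.1 and compactness, finitely many such neighborhoods can be chosen so that every orbit enters one of them before a common time $b$. A sum of small bump functions on these neighborhoods gives $\alpha$. ∎

**Proposition 4.5.** Let $\Xi$ have type $(\vartheta,\mu)$, let $s_1\in[0,1]$, put $j_1=\lceil s_1N\rceil$, and let $\epsilon>0$. There is $K$ such that eventually, for $\xi\in\Xi$ and grid points $x$ with $|y-\xi(0)|\le\sqrt h$,
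$$\mathbb P_x\big(|Y_j-\xi(t_j)|\le K\sqrt h\text{ for all }j\le j_1\big)\ge e^{-T(J+\epsilon)}.$$
For a general scheme, $J=C_1s_1$, where $C_1$ depends only on $F$ and $C_0$. For the upwind scheme, one can take $J=\Lambda(s_1)$.

*Proof.* Put $A(t)=\partial_yF(\xi(t))$ and $\bar t=t_{j_1}$.

*Step 1: a subsolution.* Suppose that $\Pi(t)$ is symmetric and positive definite, with $\Pi,\Pi^{-1},\dot\Pi,\ddot\Pi$ bounded independently of $\xi$ and $T$. Suppose also that, whenever $|y-\xi(t)|\le h^{1/4}$,
$$\dot\Pi+\Pi A+A^\top\Pi-\Pi\Gamma(x)\Pi\le-2\epsilon_1I,\qquad\tfrac12\operatorname{Tr}(\Gamma(x)\Pi)\le\kappa(t)+o(1).\tag{4.1}$$
Here $\epsilon_1>0$ is fixed, and $\kappa\ge0$ is uniformly bounded and Lipschitz. We show that the probability in question is at least
$$C^{-1}\exp\Big(-\int_0^{\bar t}\kappa\,dt-2\epsilon T\Big).\tag{4.2}$$

Put $U_j=(Y_j-\xi(t_j))/\sqrt h$ and $\Phi_j=\exp(-\frac12U_j^\top\Pi(t_j)U_j)$, and let $\mathbb E_j$ denote expectation given the first $j$ steps. For bounded $U_j$, the increment $\Delta U=U_{j+1}-U_j$ satisfies $|\Delta U|\le C\sqrt h$ and
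$$\mathbb E_j\Delta U=\Delta t\,(AU_j+O(\sqrt h)),\qquad\mathbb E_j\Delta U\Delta U^\top=\Delta t\,\Gamma(X_j)+O(\Delta t^2).$$
In particular $\mathbb E_j|\Delta U|^3=O(\Delta t\sqrt h)$. Taylor's formula gives
$$\frac{\mathbb E_j\Phi_{j+1}}{\Phi_j}=1-\frac{\Delta t}2\Big[U_j^\top(\dot\Pi+\Pi A+A^\top\Pi-\Pi\Gamma\Pi)U_j+\operatorname{Tr}(\Gamma\Pi)+O(\sqrt h)\Big].$$
Write $\kappa_j=\kappa(t_j)$. For any fixed $K$, on $\{|U_j|\le K\}$ we eventually have
$$\mathbb E_j\Phi_{j+1}\ge\Phi_j\big[1+\Delta t\,(\epsilon_1|U_j|^2-\kappa_j-\epsilon/2)\big].\tag{4.3}$$

Choose a constant $\zeta>0$ such that $\Phi_0\ge2\zeta$ and
$$\Phi_j\,(\epsilon_1|U_j|^2+\epsilon/2)\ge(\kappa_j+\epsilon)\zeta\quad\text{whenever }\Phi_j>\zeta.\tag{4.4}$$
This is possible, because (4.4) is automatic when $\epsilon_1|U_j|^2\ge\sup\kappa+\epsilon$, and otherwise $\Phi_j$ is bounded below. Then choose $K$ such that $\Phi_j>\zeta$ implies $|U_j|\le K$.

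Let $\Theta_j=(\Phi_j-\zeta)\mathbf 1\{\Phi_i>\zeta\text{ for all }i\le j\}$. By (4.3) and (4.4),
$$\mathbb E_j\Theta_{j+1}\ge\big(1-\Delta t\,(\kappa_j+\epsilon)\big)\Theta_j.$$
Moreover $\Theta_0\ge\zeta$, and $\Theta_{j_1}$ is at most the indicator of the event in the proposition. This proves (4.2).

*Step 2: general schemes.* Take $\alpha$ and $b$ from Proposition 4.4. Choose $C'\ge1$ such that $C'b^{-1}\int_0^b\alpha(\phi_ty)\,dt\ge2L+2$ for all $y$. Put $\Pi=e^{\ell(t)}I$, where
$$\ell(t)=C''-\frac{C'}b\int_0^b(b-s)\,\alpha(\xi(t+s))\,ds$$
and $C''$ is so large that $e^\ell\ge C'$. Integration by parts gives
$$\dot\ell=C'\alpha(\xi(t))-\frac{C'}b\int_0^b\alpha(\xi(t+s))\,ds\le e^\ell\alpha(\xi(t))-2L-2.$$
The matrix on the left of (4.1) is therefore at most $e^\ell(-2+o(1))I$. So (4.1) holds with the constant $\kappa=C_1:=C_0e^{C''}/2$.

*Step 3: the upwind scheme.* Here $\Gamma(x)=\operatorname{diag}F(y)+O(h)$. Put $\Gamma_0(t)=\operatorname{diag}F(\xi(t))$. For a small constant $\tau>0$, solve backward in time
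$$\dot\Pi+\Pi A+A^\top\Pi-\Pi\Gamma_0\Pi=-\tau^2I,\qquad\Pi(\bar t)=\tau I.$$
If $p$ is a unit eigenvector of $\Pi$ with eigenvalue $u$, then
$$-p^\top\dot\Pi p=2u\,p^\top Ap-u^2p^\top\Gamma_0p+\tau^2.$$
This is positive for small $u\ge0$ and negative for large $u$. The eigenvalues therefore stay in a compact subset of $(0,\infty)$ that depends only on $F$ and $\tau$. The equation then bounds $\dot\Pi$ and $\ddot\Pi$, and (4.1) holds with $\kappa=\frac12\operatorname{Tr}(\Gamma_0\Pi)$.

It remains to estimate $\int\kappa\,dt$. Let $\dot E=(A-\Gamma_0\Pi)E$ with $E(\bar t)=I$, and put $E'=\Pi E/\tau$. Then
$$\frac d{dt}\begin{pmatrix}E\\E'\end{pmatrix}=\begin{pmatrix}A&-\tau\Gamma_0\\-\tau I&-A^\top\end{pmatrix}\begin{pmatrix}E\\E'\end{pmatrix},\qquad E(\bar t)=E'(\bar t)=I.$$
The propagator $\mathcal U$ of this system over $[0,\bar t]$ is symplectic, so $\mathcal U$ and $\mathcal U^{-1}$ have the same singular values. Since $\det E(0)$ is a minor of $\mathcal U^{-1}\binom II$, it is at most $C\|\wedge^3\mathcal U\|$. Also $\int\operatorname{Tr}A\,dt$ is bounded, because $\rho$ is invariant. Liouville's formula gives
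$$2\int_0^{\bar t}\kappa\,dt=\int_0^{\bar t}\operatorname{Tr}A\,dt+\ln\det E(0)\le C+\ln\|\wedge^3\mathcal U\|.$$

For $\tau=0$ and an ergodic measure $\omega$, the system has the exponents $\chi(\omega),0,-\chi(\omega)$, each twice. Its third exterior power thus has largest exponent $2\chi(\omega)$. The linear equation for $\wedge^3\mathcal U$ is an $O(\tau)$ perturbation of the one for $\tau=0$. For small $\tau$, Proposition 4.2 therefore gives, eventually,
$$\int_0^{\bar t}\kappa\,dt\le T(\Lambda(s_1)+\epsilon).$$
In both cases, (4.2) proves the proposition after renaming $\epsilon$. ∎

### 4.4. Failure above the critical horizon

A displacement of size $\sqrt h$ at time zero is enough to change the statistics of a trajectory after time $T_*$.

**Proposition 4.6.** Let $T_*/T\to\theta$, and fix $\vartheta\in(\theta,1)$, $\mu\in\mathcal H$ and $\epsilon>0$. There are $r>0$, a family $\Xi$ of type $(\vartheta,\mu)$, and sets $G_T$ with $\rho(G_T)\ge1-\epsilon$, such that the following holds eventually. For each $y\in G_T$, the set $\Xi$ contains at least
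$$\exp\big(T[(1-\vartheta)H(\mu)-\epsilon]\big)$$
trajectories with $|\xi(0)-y|\le\sqrt h/2$, any two of which are $r$ apart at some time in $[0,T]$.

*Proof.* Fix $\chi'<\chi$ with $\chi'\vartheta>\chi\theta$. Let $\mathcal C_K$ be the set of pairs $(p,p')\in\mathbb T^3\times\mathbb T^3$ for which there are $q\in\mathbb T^3$ and $\sigma\in[-K,K]$ with
$$|\phi_{-t}q-\phi_{-t}p|\le Ke^{-\chi't},\qquad|\phi_{t+\sigma}q-\phi_tp'|\le Ke^{-t/K}\qquad(t\ge0).\tag{4.5}$$
These sets are compact and increase with $K$.

Their union has full $\rho\otimes\mu$-measure. Indeed, by ergodicity, the orbits of almost every $p$ and $p'$ pass through the two sets in the definition of $\mathcal H$. So some orbit of $\mathcal R$ is backward asymptotic to the first orbit and forward asymptotic to the second, at the rates in (F2). Since $t_{\rm r}$ is Lipschitz, the differences of the return times are summable, and the tails of these sums decay at the same rates. After a time shift at each end, the trajectories of the flow approach each other at the rates $\chi$ and $\chi(\mu)$. This gives (4.5) for some $K$.

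By Egorov's theorem, choose $G_\rho$ and $G_\mu$ with $\rho(G_\rho)\ge1-\epsilon/2$ and $\mu(G_\mu)\ge1/2$, on which the forward empirical measures converge uniformly to $\rho$ and $\mu$, respectively. Put
$$\mathcal C(p)=\{p'\in G_\mu:(p,p')\in\mathcal C_K\}.$$
By Fubini's theorem, we can fix $K$ such that $D=\{p:\mu(\mathcal C(p))\ge1/4\}$ has $\rho(D)\ge1-\epsilon/2$. By invariance, the set $G_T=G_\rho\cap\phi_{-\vartheta T}D$ has measure at least $1-\epsilon$.

For $y\in G_T$, put $p=\phi_{\vartheta T}y$. For each $p'\in\mathcal C(p)$, choose $(q,\sigma)$ as in (4.5), and let $\xi(t)=\phi_{t-\vartheta T}q$. Let $\Xi$ consist of all these trajectories. It has type $(\vartheta,\mu)$, by (4.5) and the choice of $G_\rho$ and $G_\mu$. Since $\sqrt h=e^{-(\chi\theta+o(1))T}$,
$$|\xi(0)-y|\le Ke^{-\chi'\vartheta T}=o(\sqrt h).$$

Take $r$ from (F3) with $\epsilon/2$, and choose $b\ge K$ with $Ke^{-b/K}\le r$. Apply (F3) to the set $\phi_b\,\mathcal C(p)$ and the time $(1-\vartheta)T-2b$. A fixed fraction of the resulting points have their shifts $\sigma$ in one interval of length $r/\|F\|_\infty$. For two such points, (4.5) shows that the corresponding trajectories $\xi$ are at least $4r-2r-r=r$ apart at some time in $[0,T]$. ∎

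*Proof of Theorem 3.2.* Put $S=\Delta t\sum_{j=1}^Nc(Y_j)$. We first prove
$$\limsup\frac1T\int\big(-\lambda\ln\mathbb E_{[x]}e^{-S/\lambda}\big)\,m_0(x)\,dx\le\rho(c)-(1-\theta)\gamma.\tag{4.6}$$
This statement involves neither $k$ nor the initial guess.

Fix $\mu\in\mathcal H$, $\vartheta\in(\theta,1)$ and $\epsilon\in(0,1)$, and take $\Xi$ and $G_T$ from Proposition 4.6. We hold the chain near a trajectory until a time $s_1T$, and then let it move freely. Since $\Lambda$ is strictly increasing and $\Lambda(1)\ge\vartheta\chi$, we can define $s_1$ by
$$\Lambda(1)-\Lambda(s_1)=(1-\epsilon)\theta\chi.$$
If $\theta=0$, then $s_1=1$. If $\theta>0$, then Proposition 4.3 applies, because the ratio in its hypothesis tends to $(1-\epsilon)/2$.

Let $y\in G_T$, and let $\xi$ be one of the trajectories that Proposition 4.6 gives for $y$. By Propositions 4.5 and 4.3 and the Markov property, the chain started at $[x]$ stays within $o(1)$ of $\xi$ on all of $[0,T]$ with probability at least $\frac12e^{-T(J+\epsilon)}$. These events are eventually disjoint for different $\xi$. On each of them,
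$$S/T=\vartheta\rho(c)+(1-\vartheta)\mu(c)+o(1).$$
Summing over $\xi$, we obtain
$$-\frac\lambda T\ln\mathbb E_{[x]}e^{-S/\lambda}\le\vartheta\rho(c)+(1-\vartheta)\mu(c)+\lambda\big[J-(1-\vartheta)H(\mu)+2\epsilon\big]+o(1).$$
For $y\notin G_T$, the left side is at most $\|c\|_\infty$.

Integrate against $m_0$, take the upper limit, and then let $\epsilon\to0$ and $\vartheta\to\theta$. In this last limit, $\Lambda(s_1)\to(1-\theta)\chi(\mu)$. For the upwind scheme, the bracket therefore tends to $(1-\theta)(\chi(\mu)-H(\mu))$. For a general scheme,
$$J=C_1s_1\le\frac{C_1\Lambda(s_1)}{\min\{\chi,\chi(\mu)\}},$$
so the upper limit of the bracket is at most $(1-\theta)C_2$, with $C_2=C_1L/\chi$. Optimizing over $\mu$ proves (4.6).

We now return to the scheme. Put $\eta_k=\eta+L_g\mathcal E(\bar M^{(k)})$. By (2.3) and $T\Delta t\to0$, every path satisfies
$$|-\lambda\ln W-S|\le T\eta_k+C.\tag{4.7}$$
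Since $V_0^{(k+1)}(x)=-\lambda\ln\mathbb E_xW$, the inequalities (4.6) and (4.7) give (3.5).

The relative entropy of $\mathbb Q_x$ with respect to $\mathbb P_x$ is nonnegative, which means that $\mathbb E^{\mathbb Q_x}[-\lambda\ln W]\le V_0^{(k+1)}(x)$. By (4.7) and (3.5),
$$\mathbb E^{\mathbb Q}S/T\le\rho(c)-(1-\theta)\gamma+2\eta_k+o(1).$$
On the other hand, Proposition 4.1 gives
$$\mathbb E^{\mathbb Q}S/T\ge\rho(c)-\|c\|_{BL}\,\mathcal E(M^{(k+1)})-o(1).$$
Together these prove (3.4). ∎

*Proof of Corollary 3.1.* The first claim follows from Theorem 3.1. For the second, every subsequence has a further subsequence along which $T_*/T\to\theta\le1/(1+\epsilon)$. Since $\mathcal E$ is convex, $\limsup_k\mathcal E(\bar M^{(k)})\le\mathcal E_\infty$. The error term in (3.4) is uniform in $k$, so
$$(\|c\|_{BL}+2L_g)\,\mathcal E_\infty\ge(1-\theta)\gamma-o(1).$$
Finally, $\gamma>0$ by Proposition 3.2. ∎

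## 5. An example

**Example 5.1.** Let $n=4$ and $\lambda>0$, and take $F$ and $\rho$ from Proposition 2.1. Let $\mathcal K$ be a smooth even function on $\mathbb T^3$ with nonnegative Fourier coefficients. Put
$$m_0(x)=\rho(y),\qquad v_T=0,\qquad g(x,m)=q(y)+\frac{(\mathcal K*m^y)(y)}{\int m\,dx}.$$
Choose a smooth $q\ge\|\mathcal K\|_\infty$ such that $c=q+\mathcal K*\rho$ is nondegenerate. This is possible by Proposition 3.2.

On probability densities, $g$ is bounded, monotone, potential, and Lipschitz with values in $C^2$, as required in [1]. Condition (2.3) holds with $\eta=0$ and $L_g=2\|\mathcal K\|_{BL}$. For every $T$, the game has the smooth solution
$$m(x,t)=\rho(y),\qquad v(x,t)=\int_0^{T-t}c(\phi_sy)\,ds.$$

The outputs of the upwind scheme do not depend on $z$, so here $\mathcal E$ measures the error of the whole density. In the regime (3.3), Corollary 3.1 shows that $\mathcal E_\infty\to0$ requires
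$$h\le e^{-(2\chi-o(1))T},$$
and that $h\le e^{-(2\chi+\epsilon)T}$ is sufficient. For the direct scheme, $Th\to0$ is sufficient.

The error appears even when the iteration starts at the exact equilibrium. In that case $\mathcal E(\bar M^{(0)})=O(h)$. If $T_*/T\to\theta<1$, then (3.4) gives
$$\liminf\mathcal E(M^{(1)})\ge(1-\theta)\gamma/\|c\|_{BL}>0.$$
Taking $\theta$ close to $1$, we see that any estimate $\mathcal E(M^{(1)})\le C(T)h^p$ with $p>0$, valid in the regime (3.3), must have $C(T)\ge e^{(2\chi p-o(1))T}$.

## 6. Conclusion

For games with a chaotic unactuated state as in Assumption 2.1, and a generic cost depending on that state and its distribution, the upwind Cole–Hopf scheme loses this distribution at the horizon $\ln(1/h)/(2\chi)$. At small noise, so does every scheme satisfying Assumption 3.1. Consequently, the density estimates of [1] cannot be extended to all dimensions, under the hypotheses on the data made there, with constants that grow subexponentially in $T$. This does not contradict convergence on a fixed horizon, or the results of [1, 5] for nondegenerate diffusion.

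We have not shown that the size $\gamma$ of the error is optimal. Nonmonotone schemes of higher order and stencils of growing width are not covered.

## Appendix

### Proof of Proposition 2.1

Katok [18] constructed a smooth area-preserving Bernoulli diffeomorphism $\mathcal R_1$ of $\mathbb T^2$ with nonzero Lyapunov exponents. It is obtained from a diffeomorphism of the disc that fixes the boundary pointwise, by making identifications on the boundary. It is therefore homotopic to the identity, and hence smoothly isotopic to it [19].

Choose an isotopy $\mathcal R_s$, $0\le s\le1$, from the identity to $\mathcal R_1$ that is stationary near both ends. By inserting a loop of translations at the beginning, arrange that its velocity field $b(\cdot,s)$ equals $(\sqrt2,\sqrt3)$ on some interval of $s$.

The field $(b(y_1,y_2,y_3),1)$ is smooth on $\mathbb T^3$. It preserves the smooth positive density whose slice at $y_3=s$ is the image of area under $\mathcal R_s$. Its flow is the suspension of $\mathcal R_1$, so it is ergodic and has a positive exponent. Every forward orbit meets the region where the field is $(\sqrt2,\sqrt3,1)$.

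Finally, change variables by $(y_1,y_2,y_3)\mapsto(y_1+ly_3,\,y_2+ly_3,\,y_3)$ with a large integer $l$. This adds $l$ to the first two components, which makes them positive, and it preserves the other properties. ∎

### Proof of Proposition 3.2

We use two published results.

- **(F4)** [15, Theorem 3.1] For each $\chi_0>0$ there are an irreducible countable Markov shift $(\Sigma,\sigma)$ and a Hölder map $\pi$ from $\Sigma$ to the section, with $\pi\sigma=\mathcal R\pi$ and the following properties. Every ergodic measure on $\Sigma$ projects, with the same entropy, to $\mu^\circ$ for some $\mu\in\mathcal H$. Every such $\mu^\circ$ whose exponents exceed $\chi_0$ in absolute value has an ergodic lift. The unstable direction $E^u\circ\pi$ is Hölder on $\Sigma$.
- **(F5)** [20; see also 21] Let $u$ be a bounded Hölder function on an irreducible one-sided countable Markov shift. Suppose that the supremum of $H(\omega)+\omega(u)$ over invariant probability measures is zero and is attained. Then the maximizer has full support, and the logarithm of its inverse Jacobian is $u+\ln b-\ln b\circ\sigma$ for a positive continuous function $b$.

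A periodic orbit of $\Sigma$ gives a measure $\mu\in\mathcal H$ different from $\rho$. The degenerate functions therefore form a proper closed subspace of $C^p$, and its complement is open and dense.

Now let $\mu_1\in\mathcal H$ satisfy $\mu_1(c)\ne\rho(c)$, and suppose that $\gamma\le0$ for the upwind scheme. Choose $\chi_0$ so small that $\rho^\circ$ and $\mu_1^\circ$ both lift. Define
$$\hat c(p)=\int_0^{t_{\rm r}(p)}\big(c(\phi_tp)-\rho(c)\big)\,dt,\qquad u_0=-\ln\|\partial\mathcal R|_{E^u}\|\circ\pi,\qquad u_1=u_0-\frac{\hat c\circ\pi}\lambda.$$
The functions $u_0$ and $u_1$ are bounded and Hölder. If an ergodic measure $\omega$ on $\Sigma$ projects to $\mu^\circ$, then (F1) and $\gamma\le0$ give
$$
\begin{aligned}
H(\omega)+\omega(u_0)&=-\mu^\circ(t_{\rm r})\,\mathcal I(\mu)\le0,\\
H(\omega)+\omega(u_1)&=\lambda^{-1}\mu^\circ(t_{\rm r})\big(\rho(c)-\mu(c)-\lambda\mathcal I(\mu)\big)\le0.
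\end{aligned}
$$
Both expressions vanish for the lift of $\rho^\circ$, by (F1). By ergodic decomposition, this lift maximizes both over all invariant measures.

By Sinai's lemma (see [21]), each $u_i$ differs by the coboundary of a bounded continuous function from a Hölder function of the forward coordinates. Apply (F5) to these two functions. We obtain two continuous expressions for the Jacobian of one measure of full support, so they agree everywhere. Hence
$$\hat c\circ\pi=U-U\circ\sigma$$
for a continuous function $U$.

The Birkhoff averages of this bounded function tend to zero in probability under every invariant measure, so its integral vanishes. For the lift of $\mu_1^\circ$, this gives $\mu_1(c)=\rho(c)$, a contradiction. Thus $\gamma>0$ for the upwind scheme.

Since $\chi(\mu)-H(\mu)\ge0$, it follows that $\mu(c)<\rho(c)$ for some $\mu\in\mathcal H$. For a general scheme, take $\lambda_0=(\rho(c)-\mu(c))/C_2$. ∎

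## References

1. D. Inoue, Y. Ito, T. Kashiwabara, N. Saito, H. Yoshida, A fictitious-play finite-difference method for linearly solvable mean field games, arXiv:2204.07278.
2. O. Guéant, Mean field games equations with quadratic Hamiltonian: a specific approach, *Math. Models Methods Appl. Sci.* 22 (2012).
3. P. Cardaliaguet, S. Hadikhanloo, Learning in mean field games: the fictitious play, *ESAIM Control Optim. Calc. Var.* 23 (2017).
4. P. Lavigne, L. Pfeiffer, Generalized conditional gradient and learning in potential mean field games, arXiv:2209.12772.
5. H. Nakamura, N. Saito, On the convergence rates of generalized conditional gradient method for fully discretized mean field games, arXiv:2602.11640.
6. E. Todorov, Linearly-solvable Markov decision problems, *Adv. Neural Inf. Process. Syst.* 19 (2007).
7. S. Levine, Reinforcement learning and control as probabilistic inference: tutorial and review, arXiv:1805.00909.
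8. F. Delarue, F. Lagoutière, Probabilistic analysis of the upwind scheme for transport equations, *Arch. Ration. Mech. Anal.* 199 (2011).
9. A. Fannjiang, S. Nonnenmacher, L. Wołowski, Dissipation time and decay of correlations, *Nonlinearity* 17 (2004).
10. Y. Kifer, Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states, *Israel J. Math.* 70 (1990).
11. L.-S. Young, Some large deviation results for dynamical systems, *Trans. Amer. Math. Soc.* 318 (1990).
12. R. Raquépas, The large-time and vanishing-noise limits for entropy production in nondegenerate diffusions, arXiv:2004.12015.
13. L. Barreira, Ya. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.
14. A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, *Publ. Math. IHÉS* 51 (1980).
15. J. Buzzi, S. Crovisier, O. Sarig, Measures of maximal entropy for surface diffeomorphisms, *Ann. of Math.* 195 (2022); arXiv:1811.02240.
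16. Y. Achdou, I. Capuzzo-Dolcetta, Mean field games: numerical methods, *SIAM J. Numer. Anal.* 48 (2010).
17. D. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975).
18. A. Katok, Bernoulli diffeomorphisms on surfaces, *Ann. of Math.* 110 (1979).
19. C. Earle, J. Eells, A fibre bundle description of Teichmüller theory, *J. Differential Geom.* 3 (1969).
20. J. Buzzi, O. Sarig, Uniqueness of equilibrium measures for countable Markov shifts and multidimensional piecewise expanding maps, *Ergodic Theory Dynam. Systems* 23 (2003).
21. O. Sarig, Bernoulli equilibrium states for surface diffeomorphisms, *J. Mod. Dyn.* 5 (2011); arXiv:1107.3711.
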